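\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\E{\mathbb{E}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[]{Simpson's Paradox in Singly-Connected Path Diagrams with Non-Gaussian Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a singly-connected path diagram with Gaussian errors, conditioning never reverses the sign of a covariance. We determine which error distributions share this property. Given two variables and a conditioning set, we identify a set of critical nodes, and show that conditioning on intervals preserves the sign for all path coefficients if and only if the errors of these nodes are log-concave. Only finite variances are assumed. For smooth positive densities, we obtain the corresponding characterization for conditioning on values, and show that without log-concavity the reversal can affect nearly half of the population.
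\end{abstract}

\maketitle

\section{Introduction}

A path diagram represents a linear structural equation model, and path analysis reads the covariances of the model off the diagram \citep{Wright1921}. The diagram is singly-connected if it becomes a tree when the edge directions are ignored. For such diagrams, \citet{Pena2023} factorizes the partial covariance $\sigma_{XY \cdot Z}$ along the path between $X$ and $Y$, and deduces that its sign is the same for all the sets $Z$ that leave the path open. With Gaussian errors, $\sigma_{XY \cdot Z}$ is the covariance in every subpopulation $Z=z$, so Simpson's paradox is excluded. With other errors, the partial covariance need not describe any subpopulation \citep{Baba2004}. In this work, we ask what is required of the errors for the paradox to remain impossible. The answer is log-concavity, at a set of nodes that can be read off the diagram. If the errors of these nodes are log-concave, then the sign is preserved, whatever the other errors are. If one of them is not, then the sign is reversed for some path coefficients and some subpopulation, again whatever the other errors are. We also show that, with log-concave errors, selection can only shrink a causal effect towards zero.

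The closest earlier results are those of \citet{Pena2023}, who credits a special case to \citet{Ong2014}. \citet{Pena2020} treats some diagrams that are not singly-connected, and \citet{Pearl2014} lists three small diagrams that exclude the paradox by collapsibility. Beyond Gaussian models, \citet{CoxWermuth2003} and \citet{Jiang2015} give sufficient conditions for preserving the sign of an association. Another sufficient condition is multivariate total positivity \citep{Fallat2017}. However, it fails in our diagrams as soon as a node has two parents, even with Gaussian errors and after changing the signs of variables. For a single edge, the role of log-concavity is classical: The kernel $f(y-x)$ is totally positive of order two exactly when the density $f$ is log-concave, and this yields monotone regressions \citep{Efron1965,Lehmann1966,Karlin1968}. Log-concavity also bounds the effect of truncation in a single equation \citep{Goldberger1983,HeckmanHonore1990}. Our sufficiency proof combines total positivity with the theorem of \citet{Prekopa1973}. In the opposite direction, \citet{ChambersHealy2011} and \citet{Heinsalu2019} exhibit noise distributions that produce non-monotone posteriors. Our necessity proof, which is the main part of this work, cannot choose any distribution. All the errors are given, and only the path coefficients and the subpopulation may vary.

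Section \ref{sec:intervals} states the characterization for conditioning on intervals. Section \ref{sec:selection} applies it to selection bias. Section \ref{sec:values} treats conditioning on values, and Section \ref{sec:often} studies how often the sign is then reversed. Section \ref{sec:discussion} mentions what remains open. All the proofs are in Appendix A.

\section{Conditioning on Intervals}\label{sec:intervals}

Throughout, the path diagram $G$ is a directed graph whose underlying undirected graph is a tree. Each node $V$ is a random variable satisfying
\[
V = \sum_{P \in Pa(V)} \lambda_{PV} P + \epsilon_V ,
\]
where $Pa(V)$ are the parents of $V$ and the path coefficients $\lambda_{PV}$ are non-zero. The errors $\epsilon_V$ are independent and non-constant, and have finite variances. They need not have densities. A bidirected edge $A \leftrightarrow B$ is read as $A \la L \ra B$ for a new node $L$.\footnote{Nothing is lost in the Gaussian case. Subtract a small multiple of the identity from the error covariance matrix, and compute its Cholesky factor by eliminating leaves first. Each column has at most two non-zero entries, and the columns with two give the new nodes.} A random variable is \emph{log-concave} if it has a density whose logarithm is concave, the value $-\infty$ being allowed. Gaussian, logistic, Laplace, uniform and exponential variables are log-concave. Student, log-normal and discrete variables are not.

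Let $X$ and $Y$ be distinct nodes and $Z$ any set of nodes. A \emph{stratum} of $Z$ is an event of positive probability of the form
\[
S = \{ W \in I_W \text{ for all } W \in Z \},
\]
where each $I_W$ is an interval, possibly the whole line. The experiments of \citet[Appendix B]{Pena2023} use subpopulations of this kind. We write $\sigma_{XY|S} = \cov(X,Y|S)$ and $\sigma^2_{X|S} = \sigma_{XX|S}$.

Let $\pi$ be the path between $X$ and $Y$. We call a node of $\pi$ a \emph{root}, a \emph{relay} or a \emph{collider} if it has zero, one or two parents in $\pi$, respectively. This applies to $X$ and $Y$ too. Let $An(Z)$ consist of the nodes in $Z$ and their ancestors. If some collider of $\pi$ is outside $An(Z)$, then $X$ and $Y$ are independent in every stratum (Lemma \ref{lem:cut}). We therefore assume that all the colliders of $\pi$ are in $An(Z)$. Let $k$ be their number, and define
\[
s(\pi) = (-1)^k \prod_{P \ra V \text{ in } \pi} \sign(\lambda_{PV}).
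\]
If $k=0$, this is the sign of $\sigma_{XY}$. In general, it is the common sign of the partial covariances in Pe\~na's theorem. We say that a \emph{reversal} occurs in $S$ if $s(\pi) \sigma_{XY|S} < 0$.

The following example shows that the diagram alone does not prevent reversals. It does not even prevent the full paradox, in which the sign is reversed at every value of $Z$.

\begin{figure}
\begin{tabular}{c|c|c}
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (X) {$X$};
\node at (1.2,0) (Y) {$Y$};
\node at (1.2,-1.1) (Z) {$Z$};
\path[->] (X) edge node[above] {$\alpha$} (Y);
\path[->] (Y) edge node[right] {$\beta$} (Z);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (X) {$X$};
\node at (1.1,0) (M) {$M$};
\node at (2.2,0) (Y) {$Y$};
\node at (1.1,1.1) (P) {$P$};
\node at (2.2,1.1) (A) {$A$};
\node at (3.3,1.1) (B) {$B$};
\node at (1.1,-1.1) (W) {$W$};
\path[->] (X) edge (M) (M) edge (Y) (P) edge (M) (P) edge (A) (B) edge (A) (M) edge (W);
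\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (U0) {$U_0$};
\node at (1.1,0) (U1) {$U_1$};
\node at (2.2,0) (D) {$\cdots$};
\node at (3.3,0) (Un) {$U_n$};
\node at (0,-1.1) (Z0) {$Z_0$};
\node at (1.1,-1.1) (Z1) {$Z_1$};
\node at (3.3,-1.1) (Zn) {$Z_n$};
\path[->] (U0) edge (U1) (U1) edge (D) (D) edge (Un) (U0) edge (Z0) (U1) edge (Z1) (Un) edge (Zn);
\end{tikzpicture}\\
&&\\
(i) & (ii) & (iii)
\end{tabular}
\caption{Path diagrams in the examples and in Theorem \ref{the:limit}.}\label{fig:diagrams}
\end{figure}

\begin{example}\label{exa:full}
Consider the diagram (i) in Figure \ref{fig:diagrams}. Let $X$, $X'$ and $K$ be independent. Let $X$ and $X'$ take the values $-1,0,1$ with probabilities $0.1, 0.8, 0.1$, and let $\Pr(K=j) = 2^{-|j|}/3$ for all integers $j$. Set
\[
Y = X + 3K, \qquad Z = Y + 2X'.
\]
Then, $\sigma_{XY}>0$ and $\cov(X,Y|Z) = -2 \cov(X,X'|Z)$. Note that $Z \equiv X - X' \pmod 3$. If $Z=3j$, then $X=X'$ and all three values are possible, so $X$ and $X'$ are positively correlated. If $Z=3j+1$, then $(X,X')$ equals $(1,0)$, $(0,-1)$ or $(-1,1)$ with probabilities proportional to $8$, $8\tau$ and $1$, where $\tau=1/2$ if $j \geq 0$ and $\tau=2$ otherwise. Thus,
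\[
\cov(X,X'|Z=3j+1) = \frac{16(3\tau-1)}{(9+8\tau)^2} > 0.
\]
The case $Z=3j-1$ follows by changing all signs. Hence, $\cov(X,Y|Z=z)<0$ for every integer $z$.

Discreteness is not essential. Add to each error an independent noise with a smooth density supported in $[-\delta,\delta]$, where $\delta<1/6$. The old value of $Z$ can be recovered from the new one, and the conditional covariance changes by at most $2\delta^2$. Since it took finitely many values, it remains negative everywhere for small $\delta$.
\end{example}

We now identify the errors that matter. The \emph{foot} of a node $T$ is the node of $\pi$ that is closest to $T$. The \emph{branch} of $T$ is the path from $T$ to its foot, both included. We call $T$ \emph{critical} if its whole branch lies in $An(Z)$ and
\begin{itemize}
\item its foot is a collider, or
\item its foot is a relay, and either $T$ is the foot or the branch reaches the foot through one of its parents.
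\end{itemize}
One traversal of the diagram finds $An(Z)$, and a second one finds the critical nodes.

\begin{theorem}\label{the:main}
Fix $G$, $X$, $Y$, $Z$ and the distributions of the errors. The following statements are equivalent.
\begin{itemize}
\item[(i)] For all path coefficients, no reversal occurs in any stratum of $Z$.
\item[(ii)] The error of every critical node is log-concave.
\end{itemize}
If they hold, then $s(\pi) \cov(\varphi(X),\psi(Y)|S) \geq 0$ for every stratum $S$ and all bounded non-decreasing functions $\varphi$ and $\psi$.
\end{theorem}

The last statement says that $X$ and $s(\pi)Y$ are positively quadrant dependent in every stratum \citep{Lehmann1966}, so the conclusion does not depend on the scales in which $X$ and $Y$ are recorded. Note also that (ii) constrains each error separately. No choice of the other errors can compensate for a critical error that is not log-concave. Since the foot of a critical node is critical, we obtain the following.

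\begin{corollary}\label{cor:free}
Reversals are impossible for all error distributions and path coefficients if and only if every node of $\pi$ in $An(Z)$ is a root.
\end{corollary}

The diagrams $Z \la X \ra Y$, $Z \ra X \ra Y$ and $X \ra Y \la Z$ of \citet{Pearl2014} satisfy this condition. The diagram $X \ra Y \ra Z$, which \citet{Pena2023} adds to the list, does not.

\section{Consequences for Selection Bias}\label{sec:selection}

For a path without colliders, Pe\~na's factorization multiplies $\sigma_{XY}$ by a variance ratio for the root and by a factor between 0 and 1 for each relay. The following theorem shows that this structure survives with log-concave errors.

\begin{theorem}\label{the:attenuation}
Let all the errors be log-concave, let $\pi$ have no colliders, and let $R$ be its root. Let $S$ be a stratum. If $Y$ is a relay with parent $U$ in $\pi$, then
\[
0 \leq \frac{\sigma_{XY|S}}{\sigma_{XY}} \leq \frac{\sigma_{XU|S}}{\sigma_{XU}}.
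\]
Consequently,
\[
\sigma_{XY|S} = \sigma_{XY} \, \frac{\sigma^2_{R|S}}{\sigma^2_R} \, \theta \quad \text{for some } \theta \in [0,1].
\]
\end{theorem}

In particular, if $\pi$ is $X \ra \cdots \ra Y$, then the regression coefficient $r_{YX|S} = \sigma_{XY|S}/\sigma^2_{X|S}$ lies between zero and the causal effect of $X$ on $Y$. This holds however many variables are selected on, and wherever they are in the diagram. The next example shows that different errors are responsible for the two bounds.

\begin{example}\label{exa:two}
Consider the diagram (i) in Figure \ref{fig:diagrams}, and strata in which $X$ is not constant. The only critical node is $Y$. So, $r_{YX|S}/\alpha \geq 0$ for all $\alpha$, $\beta$ and $S$ if and only if $\epsilon_Y$ is log-concave. Moreover,
\[
r_{YX|S} = \alpha + \frac{\cov(X,\epsilon_Y|S)}{\sigma^2_{X|S}}
\qquad \text{and} \qquad
Z = \alpha \beta X + \beta \epsilon_Y + \epsilon_Z.
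\]
The second equation is a model for the diagram $X \ra Z \la \epsilon_Y$. Its path has sign $-\sign(\alpha)$, and its only critical node is $Z$. So, $r_{YX|S}/\alpha \leq 1$ for all $\alpha$, $\beta$ and $S$ if and only if $\epsilon_Z$ is log-concave. Thus, the error of the outcome decides whether selection can reverse the effect, and the error of the selection variable decides whether selection can exaggerate it.
\end{example}

\begin{example}\label{exa:far}
Consider the diagram (ii) in Figure \ref{fig:diagrams} with $Z=\{A,W\}$. The critical nodes are $M$, $P$, $A$ and $B$. If their errors are log-concave, then no reversal occurs, even if $X$ is binary and the errors of $Y$ and $W$ are heavy-tailed. If instead $\epsilon_B$ has a Student distribution and all the other errors are Gaussian, then a reversal occurs for some path coefficients. Note that $B$ is not an ancestor of $X$, $Y$ or $W$.
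\end{example}

\section{Conditioning on Values}\label{sec:values}

In this section, we condition on the exact value of $Z$. We assume that $X,Y \notin Z$ and that $\pi$ is $Z$-open, i.e. its colliders are in $An(Z)$ and its other nodes are outside $Z$. A value can block a branch, whereas an interval in general cannot, so fewer errors matter. Let $G_Z$ be the diagram obtained by deleting the edges that leave the nodes in $Z$, and then discarding the nodes that are no longer connected to $\pi$. We call a density \emph{regular} if it is positive, bounded and continuously differentiable with a bounded derivative.

\begin{theorem}\label{the:values}
If the error of every critical node of $G_Z$ is log-concave, then
\[
s(\pi) \cov(X,Y|Z) \geq 0 \quad \text{almost surely}
\]
for all path coefficients. If all the errors have regular densities, then the converse holds too.
\end{theorem}

For Gaussian errors, $\cov(X,Y|Z) = \sigma_{XY \cdot Z}$, and we recover the absence of sign reversals proven by \citet{Pena2023}.

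\section{How Often the Sign Is Reversed}\label{sec:often}

A density may fail to be log-concave only far in its tails. One may then expect reversals to be confined to rare values of $Z$. The following factorization shows that this is not so for long paths.

\begin{theorem}\label{the:limit}
Consider the diagram (iii) in Figure \ref{fig:diagrams} with $X=U_0$, $Y=U_n$ and $Z=\{Z_0,\ldots,Z_n\}$. Let the edges of $\pi$ have coefficient $1$ and the other edges coefficient $1/\delta$. Let all the errors have the same regular density $f$, with variance $\sigma^2$ and a bounded continuous second derivative. Let $\kappa = -(\log f)''$. Then, almost surely,
\[
\lim_{\delta \ra 0} \frac{\cov(X,Y|Z)}{(\delta \sigma)^{2(n+1)}} = \prod_{i=1}^n \kappa(\epsilon_{U_i}).
\]
\end{theorem}

\begin{corollary}\label{cor:half}
Suppose also that $\kappa \neq 0$ almost everywhere, and let $q = \Pr(\kappa(\epsilon_{U_1})<0)$. Then,
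\[
\lim_{\delta \ra 0} \Pr\big(\cov(X,Y|Z)<0\big) = \frac{1-(1-2q)^n}{2}.
\]
Hence, over all the singly-connected models whose errors have density $f$, the supremum of the probability of a reversal is $0$ if $f$ is log-concave, and at least $1/2$ otherwise.
\end{corollary}

The corollary concerns signs only. The covariances in this limit are small.

\begin{example}
For the Student density with three degrees of freedom, $\kappa(x) = 4(3-x^2)/(3+x^2)^2$ and $q = \Pr(|\epsilon_{U_1}|>\sqrt{3}) \approx 0.18$. So, for small $\delta$, the sign is reversed in about $18\%$ of the population if $n=1$, and in about $45\%$ if $n=5$.
\end{example}

\section{Discussion}\label{sec:discussion}

We have shown that log-concavity is the property of Gaussian errors that keeps Simpson's paradox out of singly-connected path diagrams, and we have found the nodes at which it is needed. For conditioning on intervals, the characterization covers all errors with finite variances. For conditioning on values, we have proven necessity only for regular densities. We also do not know which error distributions allow a reversal at every value of $Z$, as in Example \ref{exa:full}, or when the supremum in Corollary \ref{cor:half} equals $1/2$.

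\section*{Appendix A: Proofs of Sections \ref{sec:intervals}-\ref{sec:often}}

We write $\E[A;B]$ for $\E[A 1_B]$. We use the following standard facts \citep{Prekopa1973,SaumardWellner2014}. Integrating a log-concave function over some of its arguments gives a log-concave function of the others (Pr\'ekopa's theorem). A log-concave density is bounded, and it is continuous and positive in the interior of its support. A non-constant limit in distribution of log-concave variables is log-concave. Finally, a log-concave function $h$ satisfies
\begin{equation}\label{eq:tp}
h(x+y) \, h(x'+y') \leq h(x+y') \, h(x'+y) \quad \text{if } x<x' \text{ and } y<y'.
\end{equation}

\subsection*{Sufficiency in Theorem \ref{the:main}}

Let $V$ be a node of $\pi$. The other nodes with foot $V$ form the \emph{upper part} and the \emph{lower part} of $V$, according to whether their branches reach $V$ through a parent or a child. The variables in the upper part are linear functions of the errors in that part. The variables in the lower part are linear functions of $V$ and of the errors in that part. Given a stratum $S$, let $S^V$ be the event defined by its constraints on the upper part, and $S_V$ the event defined by its constraints on $V$ and the lower part. Let $\nu_V$ be the distribution of
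\[
N_V = \epsilon_V + \sum_{P \in Pa(V) \setminus \pi} \lambda_{PV} P
\]
given $S^V$. Let $\ell_V(v)$ be the probability of $S_V$ when $V$ is set to $v$.

\begin{lemma}\label{lem:cut}
\leavevmode
\begin{itemize}
\item[(a)] The distribution of the nodes of $\pi$ given $S$ is that of the linear model on $\pi$ alone, with independent errors $N_V \sim \nu_V$, reweighted by $\prod_V \ell_V(V)$.
\item[(b)] If $V \notin An(Z)$, then $\ell_V$ is constant. If this happens for a collider, then $X$ and $Y$ are independent given $S$.
\item[(c)] Let the critical errors be log-concave. Then, $\nu_V$ has a log-concave density for every relay or collider $V \in An(Z)$, and $\ell_V$ is log-concave for every collider $V \in An(Z)$.
\end{itemize}
\end{lemma}

\begin{proof}
The upper and lower parts of the nodes of $\pi$ are all disjoint. So, given the events $S^V$, the variables $N_V$ are independent of each other and of the errors in the lower parts. Given also the nodes of $\pi$, the events $S_V$ are independent with probabilities $\ell_V(V)$. This proves (a).

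If $V \notin An(Z)$, then no constrained variable is a descendant of $V$ or $V$ itself, so $\ell_V$ is constant. If $V$ is a collider, integrating it out splits the distribution in (a) into two independent sides. This proves (b).

For (c), note that a variable in $An(Z)$ is a function of the errors in its own connected component of the subgraph induced by $An(Z)$. So, the constraints outside the component of $V$ do not affect $\nu_V$, and they multiply $\ell_V$ by a constant. Once they are dropped, all the errors that enter $\nu_V$ are critical. If $V$ is a collider, so are all those that enter $\ell_V$. The remaining constraints define convex sets, and the claim follows from Pr\'ekopa's theorem.
\end{proof}

The next lemma is a form of the basic composition formula \citep{Karlin1968}.

\begin{lemma}\label{lem:double}
Let $(U_0,\ldots,U_m)$ have distribution $\prod_{i=1}^m K_i(u_{i-1},u_i) \prod_{i=0}^m \gamma_i(du_i)$, where $K_i \geq 0$ and the measures $\gamma_i$ are $\sigma$-finite. Let
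\[
\Delta_i = K_i(u_{i-1},u_i) K_i(u'_{i-1},u'_i) - K_i(u_{i-1},u'_i) K_i(u'_{i-1},u_i).
\]
If $\varphi(U_0)$ and $\psi(U_m)$ are square integrable, then their covariance is
\[
\int \big(\varphi(u'_0)-\varphi(u_0)\big) \big(\psi(u'_m)-\psi(u_m)\big) \prod_{i=1}^m \Delta_i \prod_{i=0}^m \gamma_i(du_i) \gamma_i(du'_i),
\]
where the integral is over the region in which $u_i<u'_i$ for all $i$.
\end{lemma}

\begin{proof}
Write the covariance as $\frac12 \E[(\varphi(U'_0)-\varphi(U_0))(\psi(U'_m)-\psi(U_m))]$, where $U'$ is an independent copy of $U$. For $i=1,\ldots,m$ in turn, exchange $u_j$ with $u'_j$ for all $j \geq i$, and average the old and the new integral. This replaces the factor $K_i(u_{i-1},u_i) K_i(u'_{i-1},u'_i)$ with $\Delta_i/2$. We obtain $2^{-(m+1)}$ times the stated integral taken over the whole space. The integrand is invariant under each single exchange of $u_j$ with $u'_j$, and it vanishes if $u_j=u'_j$. The result follows.
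\end{proof}

\begin{proof}[Proof that (ii) implies (i) in Theorem \ref{the:main}]
It suffices to prove the statement about $\varphi$ and $\psi$, since (i) follows from it by truncating $X$ and $Y$. We work with the distribution in Lemma \ref{lem:cut}(a).

Suppose that $Y$ is a relay outside $An(Z)$, so that $Y = \lambda U + N_Y$. Since $\ell_Y$ is constant, $N_Y$ is independent of the other nodes of $\pi$. We may thus remove $Y$, and replace $\psi$ with the non-decreasing function $u \mapsto \sign(\lambda) \E[\psi(\lambda u + N_Y)]$. Both the covariance and $s(\pi)$ are multiplied by $\sign(\lambda)$. Repeat this at both ends while possible. Afterwards, every relay is in $An(Z)$, because following the arrows from it along the path leads to a collider or to an end that is a relay. So, $\nu_V$ has a log-concave density $f_V$ for every remaining node $V$ that is not a root.

Let $U_0,\ldots,U_m$ be the remaining non-colliders, in order. Their distribution has the form in Lemma \ref{lem:double}. Up to normalization, $\gamma_i(du)$ is $\ell_{U_i}(u) \nu_{U_i}(du)$ for a root and $\ell_{U_i}(u) du$ for a relay. Moreover, $K_i(u,v) = h_i(\alpha_i u + \beta_i v)$, where
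\begin{itemize}
\item $h_i=f_{U_i}$ and $(\alpha_i,\beta_i)=(-\lambda,1)$, if $U_{i-1} \ra U_i$ with coefficient $\lambda$,
\item $h_i=f_{U_{i-1}}$ and $(\alpha_i,\beta_i)=(1,-\lambda)$, if $U_{i-1} \la U_i$ with coefficient $\lambda$, and
\item $h_i(x) = \int f_C(c-x) \ell_C(c) dc$ and $(\alpha_i,\beta_i)=(\lambda,\lambda')$, if $U_{i-1} \ra C \la U_i$ with coefficients $\lambda$ and $\lambda'$.
\end{itemize}
Each $h_i$ is log-concave, by Lemma \ref{lem:cut}(c) and Pr\'ekopa's theorem. So, $-\alpha_i \beta_i \Delta_i \geq 0$ in the region of integration, by Equation \ref{eq:tp}. Since $\prod_i (-\alpha_i \beta_i)$ has sign $s(\pi)$, Lemma \ref{lem:double} gives the result.
\end{proof}

\subsection*{Necessity in Theorem \ref{the:main}}

Let $A$ and $M$ be square integrable. Let $F$ be the distribution function of $M$, let $Q(u) = \inf\{x : F(x) \geq u\}$, and let $g(M)=\E[A|M]$. Define
\[
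\Gamma(u) = \int_0^u g(Q(v)) \, dv, \quad \text{so that} \quad \Gamma(F(x)) = \E[A; M \leq x].
\]
We say that $A$ \emph{increases with} $M$ if $\Gamma$ is convex, i.e. if $g \circ Q$ agrees almost everywhere with a non-decreasing function. In that case $\cov(A,M) \geq 0$, because $Q$ is non-decreasing too.

If $\xi$ has mean 0 and variance 1, then $\omega(x) = \E[\xi; \xi>x]$ is a probability density. We let $\xi^*$ denote a variable with this density, independent of all the others. This is the zero bias transformation of \citet{GoldsteinReinert1997}.

The first lemma is a converse to the monotonicity theorem of \citet{Efron1965}, in which the distribution of $\xi$ is fixed. Its last step is the description of log-concavity in \citet{Bobkov1996}.

\begin{lemma}\label{lem:efron}
Let $N$ and $\xi$ be independent, non-constant and square integrable. If $\xi$ increases with $N+a\xi$ for every $a>0$, then $N$ is log-concave.
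\end{lemma}

\begin{proof}
We may assume that $\xi$ has mean 0 and variance 1. Let $F_a$ and $\Gamma_a$ correspond to $A=\xi$ and $M=N+a\xi$, and let $F_0$ be the distribution function of $N$. The function $J_a = -\Gamma_a/a$ is concave and vanishes at 0 and 1. Moreover,
\[
J_a(F_a(x)) = \frac1a \E[\xi; N+a\xi>x] = \frac1a \E\Big[\omega\Big(\frac{x-N}{a}\Big)\Big],
\]
which is the density of $N+a\xi^*$. By concavity, $J_a(u) \geq \min(u,1-u) \max J_a$. Hence,
\[
1 \geq \max J_a \int \min(F_a(x),1-F_a(x)) \, dx.
\]
The integral stays away from zero as $a \ra 0$, by Fatou's lemma and because $N$ is not constant. So, the functions $J_a$ are uniformly bounded for small $a$. Along a sequence $a \ra 0$, they converge locally uniformly on $(0,1)$ to a concave function $J \geq 0$.

The variables $N+a\xi^*$ have uniformly bounded densities and converge to $N$. Thus, $F_0$ is Lipschitz, and $F_a \ra F_0$ pointwise. By bounded convergence, $N$ has density $f = J \circ F_0$ on the open interval $\{0<F_0<1\}$, which has probability one. So, $J$ is not identically zero, and it is positive on $(0,1)$ by concavity. The right derivative of $\log f$ is $J'_+(F_0) f / J(F_0) = J'_+(F_0)$, which is non-increasing.
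\end{proof}

\begin{lemma}\label{lem:interval}
Suppose that $A$ does not increase with $M$.
\begin{itemize}
\item[(a)] There is an interval $I$ such that $\cov(A,M | M \in I)<0$.
\item[(b)] Let $\xi$ be non-constant, square integrable and independent of $(A,M)$. There are $b>0$ and an interval $I$ such that $\cov(A,\xi | M+b\xi \in I)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
We may replace $A$ with $g(M)$. If $c$ is an atom of $M$, we call $[F(c-),F(c)]$ an atom interval. Note that $\Gamma$ is affine on it, with slope $g(c)$. Let $\hat\Gamma$ be the greatest convex minorant of $\Gamma$, and let $H = \Gamma-\hat\Gamma$. Let $(u_0,u_1)$ be a connected component of the non-empty set $\{H>0\}$. Then, $H(u_0)=H(u_1)=0$ and $\hat\Gamma$ is affine on $[u_0,u_1]$. Let $L$ be its slope there.

(a) Neither $u_0$ nor $u_1$ is interior to an atom interval, because $H$ is concave and non-negative on such an interval, and so cannot vanish at an interior point without vanishing throughout. Write $M=Q(U)$ with $U$ uniform on $(0,1)$. It follows that $\{u_0<U<u_1\}$ coincides almost surely with $\{M \in I\}$ for some interval $I$. Then, $\E[A|M \in I]=L$. Moreover, $\E[A-L; M \in I, M>x]$ equals $-H(F(x))$ if $u_0<F(x)<u_1$, and zero otherwise. Integrating over $x$ gives
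\[
(u_1-u_0) \cov(A,M|M \in I) = - \int_{\{u_0<F(x)<u_1\}} H(F(x)) \, dx.
\]
Since $\Gamma$ is not affine on $[u_0,u_1]$, $Q$ is not constant on $(u_0,u_1)$. So, the domain of integration has positive length, and the covariance is negative.

(b) Assume to the contrary that all these covariances are non-positive. We may assume that $\xi$ has mean 0 and variance 1. For an event $B=\{M+b\xi \in I\}$ of positive probability, let $\bar g = \E[g(M)|B]$. Our assumption says that
\begin{equation}\label{eq:assume}
\E[(g(M)-\bar g) \xi ; B] \leq 0.
\end{equation}

We first deal with the atoms. Let $c$ be an atom of $M$, and let $d>c$ not be one. As $b \ra 0$, the indicator of $\{c<M+b\xi<d\}$ converges almost surely to that of $\{M=c, \xi>0\} \cup \{c<M<d\}$. For this limit event, Equation \ref{eq:assume} reads
\[
(g(c)-\bar g) \Pr(M=c) \, \E[\xi; \xi>0] \leq 0.
\]
So, $\bar g \geq g(c)$, which means that $\E[g(M)-g(c); c<M<d] \geq 0$. In the same way, $\E[g(M)-g(c); d<M<c] \leq 0$ if $d<c$. These inequalities say that the line extending $\Gamma$ from the atom interval of $c$ lies below $\Gamma$ at the points $F(d)$. By continuity, it does so at every point that is not interior to an atom interval. Since $\Gamma$ is affine on atom intervals, it does so everywhere. Hence, $H=0$ on every atom interval, and $(u_0,u_1)$ meets none of them.

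The function $H$ is absolutely continuous on $[u_0,u_1]$. So, it maps the set where its derivative is zero or undefined to a null set. Choose a positive level that $H$ attains on $[u_0,u_1]$ and that is outside this null set. Let $v_0$ and $v_1$ be the first and the last point of $[u_0,u_1]$ at that level. Then, $v_0<v_1$, and $H'(v_0)>\eta$ and $H'(v_1)<-\eta$ for some $\eta>0$. The points $c=Q(v_0)$ and $d=Q(v_1)$ are not atoms, so $F(c)=v_0$, $F(d)=v_1$ and
\[
\E[g(M) | c<M \leq d] = L.
\]
Recall that $H' = g \circ Q - L$ almost everywhere on $(u_0,u_1)$, and that $Q$ is left-continuous. Thus, $M$ falls with positive probability in the intersection of $\{g>L+\eta\}$ with any neighborhood of $c$. The same holds for $\{g<L-\eta\}$ and $d$. Define
\[
e_b^{\pm}(x) = \E\Big[(g(M)-L \mp \eta) \, \omega\Big(\frac{x-M}{b}\Big)\Big].
\]
The measure $b^{-1} e_b^+(x) dx$ is the convolution of the signed measure $(g-L-\eta) dF$ with the distribution of $b\xi^*$. So, it converges weakly to that signed measure as $b \ra 0$. The limit has a non-zero positive part in every neighborhood of $c$. Therefore, for small $b$, there are points $c_b \ra c$ with $e_b^+(c_b)>0$. Likewise, there are points $d_b \ra d$ with $e_b^-(d_b)<0$.

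Let $B = \{c_b < M+b\xi \leq d_b\}$. Since $c$ and $d$ are not atoms, $\bar g \ra L$. Once $|\bar g - L|<\eta$, integrating out $\xi$ gives
\begin{align*}
\E[(g(M)-\bar g)\xi; B] &= \E\Big[(g(M)-\bar g) \Big( \omega\Big(\frac{c_b-M}{b}\Big) - \omega\Big(\frac{d_b-M}{b}\Big) \Big)\Big]\\
&\geq e_b^+(c_b) - e_b^-(d_b) > 0,
\end{align*}
which contradicts Equation \ref{eq:assume}.
\end{proof}

A \emph{relaxed model} on $G$ has equations $V = \sum_P \lambda_{PV} P + t_V \epsilon_V$, where $\lambda_{PV} \geq 0$ and $t_V \geq 0$.

\begin{lemma}\label{lem:relax}
If $(-1)^k \sigma_{XY|S}<0$ for some relaxed model and some stratum, then statement (i) in Theorem \ref{the:main} fails.
\end{lemma}

\begin{proof}
Move each finite endpoint of each interval $I_W$ slightly, outwards if it belongs to $I_W$ and inwards otherwise, to a point that is not an atom of $W$. The inequality persists by dominated convergence. Now, as the parameters tend to their current values, the indicator of $S$ converges almost surely and $X$ and $Y$ converge in $L^2$. So, the inequality persists for some parameters that are all positive. Dividing each node $V$ by $t_V$ then gives a model with the original errors and positive path coefficients. In it, $S$ is a stratum and $s(\pi)=(-1)^k$.
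\end{proof}

\begin{proof}[Proof that (i) implies (ii) in Theorem \ref{the:main}]
Assume that (ii) fails. Among the critical nodes whose errors are not log-concave, let $T$ have the shortest branch. Let $V$ be its foot. We build a relaxed model as required in Lemma \ref{lem:relax}. Unless stated otherwise, the edges outside $\pi$ have coefficient zero, the nodes outside $\pi$ have $t=1$, and the intervals are the whole line. To \emph{copy} a node along a directed path means giving coefficient 1 to the edges of the path and $t=0$ to its subsequent nodes. We can impose an interval on any node in $An(Z)$ by copying it along a directed path to a node in $Z$.

\emph{Step 1: The branch.} Call a node $D$ of the branch a \emph{receiver} if $D=T$ or if the next node towards $T$ is a parent of $D$. Its \emph{input} $N$ is $\epsilon_T$ in the first case, where we set $t_T=1$. In the second case, the input is that parent, and we give the edge coefficient 1 and set $t_D=0$. We claim that the parameters and intervals beyond $D$, on the side of $T$, can be chosen so that $N$ is neither constant nor log-concave given these intervals.

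We use induction on the distance from $D$ to $T$. The claim is clear if $D=T$. Otherwise, let $P$ be the input of $D$. Follow the arrows from $P$ towards $T$ as far as possible. This leads to a receiver $D'$, whose input $N'$ satisfies the claim by induction. We work conditionally on the intervals chosen so far. If $D'=P$, then $P=N'$ and we are done. Otherwise, set $P=t\epsilon_P$ and pass it down the branch, with coefficients 1 and no intermediate errors, so that $D'=P+N'$. The edges of the branch at $D'$ point into $D'$. So, a directed path from $D'$ to $Z$ has no node other than $D'$ in common with the branch or with the paths used before, and we can impose an interval on $D'$.

Since $P$ is critical and has a shorter branch than $T$, $\epsilon_P$ has a log-concave density $f$. Take $x_0$ in the interior of its support, and impose $|D'-tx_0|<\eta$. The conditional density of $P-tx_0$ is then proportional to
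\[
f(x_0+u/t) \Pr(|u+N'|<\eta).
\]
As $t \ra \infty$, it converges in $L^1$ to the density of $\zeta-N'$, where $\zeta$ is uniform on $(-\eta,\eta)$ and independent of $N'$. As $\eta \ra 0$, this variable converges in distribution to $-N'$, which is neither constant nor log-concave. Hence, $P$ is not log-concave for some $t$ and $\eta$. This proves the claim.

Now, follow the arrows from $V$ towards $T$ as far as possible, to a receiver $D$. Let $N$ be its input, chosen as in the claim. Give coefficient 1 to the edges from $V$ to $D$, and $t=0$ to the nodes on them other than $D$. Then, $D$ is the sum of $N$ and the contribution of the parents of $V$ in $\pi$. If $V$ is a relay, then $D=V$ because $T$ is critical. Hereinafter, everything is conditional on the intervals chosen in this step.

\emph{Step 2: One wrong sign.} Roots and colliders alternate along $\pi$ as $R_0,C_1,R_1,\ldots,C_k,R_k$. Set $R_j=\xi_j$, where $\xi_j = \epsilon_{R_j}$. Set $t=0$ for the other nodes of $\pi$ except $T$, and let the edges of $\pi$ have coefficient 1 unless stated otherwise. The variables $N,\xi_0,\ldots,\xi_k$ are independent. Up to exchanging $X$ and $Y$, there are two cases.

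Case 1. Suppose that $V=C_j$, or that $V$ is a relay between $R_{j-1}$ and $C_j$. Give coefficient $a$ to the edge entering $V$ from the side of $R_{j-1}$, and $b$ to the edge entering $C_j$ from the side of $R_j$. We can impose an interval on $N+a\xi_{j-1}+b\xi_j$, since this is $D$ if $V=C_j$ and it is $C_j$ otherwise. By Lemma \ref{lem:efron}, we can choose $a$ so that $\xi_{j-1}$ does not increase with $N+a\xi_{j-1}$. By Lemma \ref{lem:interval}(b), we can then choose $b$ and the interval so that $\xi_{j-1}$ and $\xi_j$ have positive conditional covariance.

Case 2. Suppose that $V$ is a relay between $R_k$ and $Y$, possibly $Y$ itself. Give coefficient $a$ to the edge of $\pi$ entering $V$. Then, $Y=V=N+a\xi_k$. We can impose an interval on $V$, because $V \in An(Z)$ and its descendants in $\pi$ are copies of it. By Lemmas \ref{lem:efron} and \ref{lem:interval}(a), we can choose $a$ and the interval so that $\xi_k$ and $Y$ have negative conditional covariance.

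\emph{Step 3: The remaining colliders.} We now have a subpath whose ends have a non-zero conditional covariance. We extend it across the remaining colliders one at a time. Suppose that its ends are $A$ and $\xi_i$, and that their covariance given the current intervals has sign $s$. Let $\xi$ be the next root beyond $\xi_i$. It does not occur in the current constraints, so it is independent of $(A,\xi_i)$ given them. The collider between the two roots can be set to $\xi_i+b\xi$, and we can impose an interval on it. Since $-sA$ has negative covariance with $\xi_i$, it does not increase with $\xi_i$. By Lemma \ref{lem:interval}(b), we can choose $b$ and the interval so that the conditional covariance of $A$ and $\xi$ has sign $-s$.

After doing so in both directions, the ends equal $X$ and $Y$. The sign of $\sigma_{XY|S}$ is then $(-1)^{k-1}$ in both cases, and Lemma \ref{lem:relax} applies.
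\end{proof}

\subsection*{The remaining results}

\begin{proof}[Proof of Theorem \ref{the:attenuation}]
The lower bound follows from Theorem \ref{the:main}. For the upper bound, we draw $\epsilon_Y$ as a parent of $Y$ with coefficient 1, as in \citet[Example 1]{Pena2023}. Let $P$ be this new parent or any other parent of $Y$ outside $\pi$. The path from $X$ to $P$ has the single collider $Y$, and its sign is $-s(\pi)\sign(\lambda_{PY})$. Give $Y$ a new Gaussian error with a small variance. Then,
\[
s(\pi) \lambda_{PY} \sigma_{XP|S} \leq 0
\]
by Theorem \ref{the:main} if $Y \in An(Z)$, and by Lemma \ref{lem:cut}(b) otherwise. The inequality persists as the new variance tends to zero, because all the variables have densities. Summing over $P$ gives $s(\pi) \sigma_{XY|S} \leq s(\pi) \lambda_{UY} \sigma_{XU|S}$. Dividing by $s(\pi)\sigma_{XY} = s(\pi) \lambda_{UY} \sigma_{XU}>0$ gives the upper bound. The last statement follows by removing relays from both ends of $\pi$ until only $R$ is left.
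\end{proof}

The next lemma takes the place of Lemma \ref{lem:interval} when conditioning on values. In the presence of regular densities, we always use the version of the conditional covariance that is continuous in the conditioning value.

\begin{lemma}\label{lem:value}
Let $(A,M')$, $N$ and $\xi$ be independent and square integrable. Let $N$ have a regular density $f$, and let $\xi$ be non-constant. If $A$ does not increase with $M=M'+N$, then $\cov(A,\xi|M+b\xi=z)>0$ for some $b>0$ and some $z$.
\end{lemma}

\begin{proof}
We may assume that $\xi$ has mean 0 and variance 1. The functions $p(x)=\E[f(x-M')]$ and $r(x)=\E[A f(x-M')]$ are bounded and have bounded continuous derivatives. Moreover, $p>0$ and $\E[A|M=x]=r(x)/p(x)$. So, $r'p-rp'<0$ at some point $z$. The conditional covariance at $z$ has the sign of
\[
\E[\xi r(z-b\xi)] \, \E[p(z-b\xi)] - \E[r(z-b\xi)] \, \E[\xi p(z-b\xi)].
\]
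By dominated convergence, this is $-b(r'p-rp')(z)+o(b)$ as $b \ra 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:values}]
Let $V'$ denote the value of $V$ when the edges that leave the nodes in $Z$ are deleted and the errors are kept. By induction in a topological order, $V-V'$ is a linear combination of the proper ancestors of $V$ in $Z$. So, $Z'$ is an invertible linear function of $Z$, and $\cov(X,Y|Z)=\cov(X',Y'|Z')$. The components that do not contain $\pi$ are independent of the one that does. We may thus assume that $G=G_Z$, so that the nodes in $Z$ have no children.

For the first statement, let $\mathcal F_n$ be generated by the events that $Z$ lies in a dyadic cube of side $2^{-n}$. By Theorem \ref{the:main}, $s(\pi)\cov(X,Y|\mathcal F_n) \geq 0$. The result follows from the martingale convergence theorem applied to $X$, $Y$ and $XY$.

For the converse, let $f_V$ now denote the density of $\epsilon_V$. Consider the relaxed models with $t_W>0$ for all $W \in Z$. Conditioning on $Z=z$ reweights the distribution of the errors outside $Z$ by
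\[
\prod_{W \in Z} f_W\Big( \Big(z_W - \sum_{P \in Pa(W)} \lambda_{PW} P\Big) \Big/ t_W \Big).
\]
This weight is positive and bounded, and it is continuous in $z$ and the parameters. So, $Z$ has a positive density, and $\cov(X,Y|Z=z)$ is continuous in $z$ and the parameters. As in Lemma \ref{lem:relax}, it therefore suffices to find one such model and one $z$ with $(-1)^k \cov(X,Y|Z=z)<0$.

We repeat the three steps in the proof of Theorem \ref{the:main}. Wherever an interval was imposed through a node $W \in Z$, we now let $t_W>0$ and impose a value on $W$. The unused nodes in $Z$ equal their own errors and play no role. If an input $N$ is observed through $W$, let $\tilde N = N + t_W \epsilon_W$, with $t_W$ so small that $\tilde N$ is not log-concave. If $W=T$, let instead $\tilde N=\epsilon_T$. In both cases, $\tilde N$ has a regular density.

In Step 1, we impose $P+\tilde N'=0$. If $\tilde f$ is the density of $\tilde N'$, then the conditional density of $P$ is proportional to $f_P(u/t) \tilde f(-u)$. It is regular, and it converges in $L^1$ to the density of $-\tilde N'$ as $t \ra \infty$. So, every input can be given a regular density that is not log-concave.

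In Case 1 of Step 2, we impose a value on $\tilde N + a\xi_{j-1}+b\xi_j$, and use Lemmas \ref{lem:efron} and \ref{lem:value}. In Case 2, $V \notin Z$, and we impose a value $z$ on $W=Y+b\epsilon_W$, where $Y=N+a\xi_k$. The same lemmas give $a$, $b$ and $z$ with $\cov(\xi_k,\epsilon_W|W=z)>0$. Then,
\[
\cov(\xi_k,Y|W=z) = -b \cov(\xi_k,\epsilon_W|W=z)<0.
\]
In Step 3, we impose a value on $\xi_i+\epsilon_W+b\xi$. Lemma \ref{lem:value} applies, because $-sA$ has negative covariance with $\xi_i+\epsilon_W$. The final sign is $(-1)^{k-1}$ as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:limit}]
Fix the realized errors, and let $z_i=\delta Z_i = U_i+\delta \epsilon_{Z_i}$. As $\delta \ra 0$, we have that $z_0 \ra \epsilon_{U_0}$ and $z_i-z_{i-1} \ra \epsilon_{U_i}$. The conditional density of $(\epsilon_{Z_0},\ldots,\epsilon_{Z_n})$ given $Z$ is
\[
\frac{1}{c_\delta} f(z_0-\delta y_0) \prod_{i=1}^n K_i(y_{i-1},y_i) \prod_{i=0}^n f(y_i),
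\]
where $K_i(x,y) = f(z_i-z_{i-1}+\delta x-\delta y)$. By dominated convergence, $c_\delta \ra \prod_{i=0}^n f(\epsilon_{U_i})>0$. Moreover, $\cov(X,Y|Z)=\delta^2 \cov(\epsilon_{Z_0},\epsilon_{Z_n}|Z)$, and we compute the latter covariance with Lemma \ref{lem:double}. Denote the four values of $K_i$ in $\Delta_i$ by $K_{00},K_{01},K_{10},K_{11}$, where the index 1 marks a primed argument. Then,
\[
\Delta_i = K_{00}(K_{11}-K_{10}-K_{01}+K_{00}) - (K_{10}-K_{00})(K_{01}-K_{00}).
\]
By the mean value theorem,
\[
\frac{\Delta_i}{\delta^2 (y'_{i-1}-y_{i-1})(y'_i-y_i)}
\]
is bounded by a constant, and it converges to $(f'^2-ff'')(\epsilon_{U_i}) = f(\epsilon_{U_i})^2 \kappa(\epsilon_{U_i})$. So, the integrand divided by $\delta^{2n}$ is dominated by a multiple of $\prod_{i=0}^n (y'_i-y_i)^2 f(y_i) f(y'_i)$. Each of these $n+1$ factors has integral $\sigma^2$ over $\{y_i<y'_i\}$. The result follows by dominated convergence, since the factors $f(\epsilon_{U_i})^2$ cancel against $c_\delta^2$.
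\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:half}]
The limit in Theorem \ref{the:limit} is almost surely non-zero. It is negative exactly when an odd number of its $n$ independent factors are negative, which has probability $(1-(1-2q)^n)/2$. If $f$ is log-concave, then the supremum is 0 by Theorem \ref{the:values}. Otherwise, $q>0$. Moreover, $q<1$, because a positive density on the whole line cannot have a convex logarithm. So, the probability tends to $1/2$ as $n \ra \infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Baba et~al.(2004)]{Baba2004}
K.~Baba, R.~Shibata and M.~Sibuya. Partial correlation and conditional correlation as measures of conditional independence. \emph{Australian \& New Zealand Journal of Statistics}, 46:657--664, 2004.

\bibitem[Bobkov(1996)]{Bobkov1996}
S.~Bobkov. Extremal properties of half-spaces for log-concave distributions. \emph{The Annals of Probability}, 24:35--48, 1996.

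\bibitem[Chambers and Healy(2011)]{ChambersHealy2011}
C.~P. Chambers and P.~J. Healy. Reversals of signal-posterior monotonicity for any bounded prior. \emph{Mathematical Social Sciences}, 61:178--180, 2011.

\bibitem[Cox and Wermuth(2003)]{CoxWermuth2003}
D.~R. Cox and N.~Wermuth. A general condition for avoiding effect reversal after marginalization. \emph{Journal of the Royal Statistical Society B}, 65:937--941, 2003.

\bibitem[Efron(1965)]{Efron1965}
B.~Efron. Increasing properties of P\'olya frequency functions. \emph{The Annals of Mathematical Statistics}, 36:272--279, 1965.

\bibitem[Fallat et~al.(2017)]{Fallat2017}
S.~Fallat, S.~Lauritzen, K.~Sadeghi, C.~Uhler, N.~Wermuth and P.~Zwiernik. Total positivity in Markov structures. \emph{The Annals of Statistics}, 45:1152--1184, 2017.

\bibitem[Goldberger(1983)]{Goldberger1983}
A.~S. Goldberger. Abnormal selection bias. In \emph{Studies in Econometrics, Time Series, and Multivariate Statistics}, pages 67--84. Academic Press, 1983.

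\bibitem[Goldstein and Reinert(1997)]{GoldsteinReinert1997}
L.~Goldstein and G.~Reinert. Stein's method and the zero bias transformation with application to simple random sampling. \emph{The Annals of Applied Probability}, 7:935--952, 1997.

\bibitem[Heckman and Honor\'e(1990)]{HeckmanHonore1990}
J.~J. Heckman and B.~E. Honor\'e. The empirical content of the Roy model. \emph{Econometrica}, 58:1121--1149, 1990.

\bibitem[Heinsalu(2019)]{Heinsalu2019}
S.~Heinsalu. Reversals of signal-posterior monotonicity imply a bias of screening. arXiv:1910.03117, 2019.

\bibitem[Jiang et~al.(2015)]{Jiang2015}
Z.~Jiang, P.~Ding and Z.~Geng. Qualitative evaluation of associations by the transitivity of the association signs. \emph{Statistica Sinica}, 25:1065--1079, 2015.

\bibitem[Karlin(1968)]{Karlin1968}
S.~Karlin. \emph{Total Positivity}, volume~I. Stanford University Press, 1968.

\bibitem[Lehmann(1966)]{Lehmann1966}
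E.~L. Lehmann. Some concepts of dependence. \emph{The Annals of Mathematical Statistics}, 37:1137--1153, 1966.

\bibitem[Ong(2014)]{Ong2014}
V.~M.~H. Ong. \emph{Model Selection for Graphical Markov Models}. PhD thesis, National University of Singapore, 2014.

\bibitem[Pearl(2014)]{Pearl2014}
J.~Pearl. Comment: Understanding Simpson's paradox. \emph{The American Statistician}, 68:8--13, 2014.

\bibitem[Pe\~na(2020)]{Pena2020}
J.~M. Pe\~na. Towards conditional path analysis. arXiv:2012.11281, 2020.

\bibitem[Pe\~na(2023)]{Pena2023}
J.~M. Pe\~na. Factorization of the partial covariance in singly-connected path diagrams. In \emph{Proceedings of the Second Conference on Causal Learning and Reasoning}, PMLR 213:814--849, 2023. arXiv:2002.05226.

\bibitem[Pr\'ekopa(1973)]{Prekopa1973}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343, 1973.

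\bibitem[Saumard and Wellner(2014)]{SaumardWellner2014}
A.~Saumard and J.~A. Wellner. Log-concavity and strong log-concavity: A review. \emph{Statistics Surveys}, 8:45--114, 2014.

\bibitem[Wright(1921)]{Wright1921}
S.~Wright. Correlation and causation. \emph{Journal of Agricultural Research}, 20:557--585, 1921.

\end{thebibliography}

\end{document}
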